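\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Exponential Observers for Set-valued Lur'e Systems\\ with Bounded Unmatched Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct two exponentially convergent observers for set-valued Lur'e systems whose uncertainty is persistent and violates the observer matching condition. Both apply when the uncertainty and the set-valued feedback signal are bounded. The first is a time-invariant sliding mode observer that uses a known bound. It needs the matrix conditions of Adly and Le only on the kernel of the output matrix, with a Lyapunov matrix that is merely semidefinite there. The second is a continuous observer with unbounded time-varying gains. Under a Hautus-type test, it handles general maximal monotone operators, any relative degree and unknown bounds. For the class of all dissipatively coupled networks built on the linear part of the plant, this test is necessary and sufficient for exponential estimation, and the first set of conditions gives the exact critical Lipschitz constant.
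\end{abstract}

\section{Introduction}
A set-valued Lur'e system is a linear system in feedback with a monotone relation. Dry friction, relays and unilateral constraints all lead to such models \cite{bt}. Their observers are usually based on passivity: see \cite{bh} for the nominal case, \cite{Huang} for unknown constant parameters and \cite{Le} for the sliding mode technique. Adly and Le \cite{AL} studied the uncertain system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+B\omega+f_1(x,u)+f_2(x,u)\theta(t),\\[1mm]
\omega\in-\cF(Cx),\qquad y=Fx,
\end{array}\right.
\end{equation}
with state $x\in\R^n$, known input $u$, output $y\in\R^p$ and a monotone operator $\cF:\R^m\rightrightarrows\R^m$. They take $f_1,f_2$ Lipschitz in $x$ with constants $L_1,L_2$, and $|\theta|\le L_3$. Their main result \cite[Theorem 4]{AL} gives an exponentially convergent observer provided that
\begin{equation}\label{old}
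\begin{gathered}
P(A-LF)+(A-LF)^TP+\gamma P^2+(\gamma+\epsilon_0)I\le0,\\
B^TP=C-KF,\qquad f_2^T(x,u)P=h(x,u)F,
\end{gathered}
\end{equation}
for some $P=P^T>0$, $\epsilon_0>0$, $L$, $K$ and $h$, where $\gamma=L_1+L_2L_3$.

Let the columns of $G$ be a basis of the span of all the ranges $\im f_2(x,u)$. Because $P>0$, the last equation in \eqref{old} forces the \emph{matching condition}
\begin{equation}\label{match}
\ker F\cap\im G=\{0\}.
\end{equation}
This excludes even an unknown force acting on a mass whose position is measured. The conclusion of \cite{AL} asks whether that last equation can be relaxed or removed.

Adly, Huang and Le \cite{AHL} allow an unmatched component of the uncertainty. They bound the error, and obtain convergence when this component tends to zero. For linear systems, \eqref{match} can be avoided by differentiating the output \cite{FES,FLD,Kalsi}, and differentiators have been cascaded with dissipative observers for mechanical systems \cite{AMF}. Recently, Annabi \cite{Annabi} used a reconstructed output derivative for Lur'e systems with a continuous nonlinearity, obtaining an ultimate error bound under disturbances. In \eqref{sys}, however, $\dot y$ contains the term $FB\omega$ and may jump, whereas exact sliding mode differentiation requires a Lipschitz derivative \cite{Levant}.

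Our first contribution (Theorem \ref{main}) is that $P$ need not be positive definite. It suffices to impose \eqref{old} on $\ker F$, with $\gamma=L_1$ and with $P$ \emph{semidefinite on $\ker F$}. These conditions no longer imply \eqref{match}. In the directions where $P$ degenerates we need a known bound on $B\omega+f_2\theta$. If there are none, no bound is needed and we recover the rate of \cite{AL}. The observer is time-invariant and has order at most $n$.

Our second contribution (Theorem \ref{general}) dispenses with both equations in \eqref{old}. It covers several maximal monotone and Lipschitz nonlinearities and any relative degree. Under a Hautus-type test, a continuous observer with unbounded gains converges exponentially whenever the uncertainty and the set-valued signals are bounded. The bounds need not be known.

Both results have converses that apply to estimators of any kind. Like \eqref{old}, our conditions pass from the plant to dissipatively coupled networks of its copies. For this class, the first condition gives the exact critical value of $L_1$, and the second is necessary and sufficient for exponential estimation. For a single plant we prove a converse only when $B=0$ and $L_1$ is small.

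Section 2 collects three lemmas. The sliding mode observer is analysed in Section 3 and the sharpness of its assumptions in Section 4. Section 5 treats the continuous observer. Examples and open questions occupy Sections 6 and 7.

\section{Notations and mathematical background}
For vectors and matrices, $\ip XY=\tr(X^TY)$ and $|X|^2=\ip XX$. The operator norm is $\|\cdot\|$. We put $\Sign(x)=x/|x|$ for $x\ne0$, and $\Sign(0)$ is the closed unit ball. If $\cF$ is maximal monotone and $\mu>0$, the Yosida approximation $\cF^\mu=(I-(I+\mu\cF)^{-1})/\mu$ is single-valued, $1/\mu$-Lipschitz and continuous in $\mu$, and it satisfies \cite{Brezis}
\begin{equation}\label{yos}
\cF^\mu(z)\in\cF\big(z-\mu\cF^\mu(z)\big).
\end{equation}
Inputs $u$ are measurable and locally bounded. Trajectories of the plant are locally absolutely continuous on $[0,\infty)$, and we write $f_2(x,u)\theta=Gd(t)$ along them.

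We shall use the mutually inverse continuous maps
$$
\psi(s)=\min\{1,|s|\}\,s,\qquad \varphi(\sigma)=\max\{1,|\sigma|^{-1/2}\}\,\sigma,\qquad\varphi(0)=0 .
$$
They are the gradients of the conjugate convex functions
$$
\Psi(s)=\int_0^{|s|}\min\{r,r^2\}\,dr,\qquad \Phi(\sigma)=\int_0^{|\sigma|}\max\{r,\sqrt r\}\,dr .
$$
The function $W$ below is of the type used for homogeneous observers in \cite{APA,CM}.

\begin{lemma}\label{lemW}
Let $W(\sigma,\zeta)=\Phi(\sigma)-\ip\sigma\zeta+2\Psi(\zeta)$, $s=\varphi(\sigma)$ and $R=\max\{|s|,|\zeta|\}$. Then\\
(i) $|\psi(\zeta)-\sigma|\le2\min\{1,|s|+|\zeta-s|\}\,|\zeta-s|$;\\
(ii) $W\le|s|^2+2|\zeta-s|^2$;\\
(iii) $\frac17\min\{R^2,R^3\}\le W\le3R^3$.
\end{lemma}
\begin{proof}
On the ball of radius $r$ about the origin, $\psi$ has Lipschitz constant $2\min\{1,r\}$. Since $\sigma=\psi(s)$, this gives (i). From $\Phi(\sigma)=\ip\sigma s-\Psi(s)$ we get
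$$
W=\big[\Psi(\zeta)-\Psi(s)-\ip{\psi(s)}{\zeta-s}\big]+\Psi(\zeta).
$$
The bracket lies between $0$ and $|\zeta-s|^2$, and $\Psi(\zeta)\le|\zeta|^2/2\le|s|^2+|\zeta-s|^2$. This proves (ii), and also $W\ge\Psi(\zeta)\ge\frac13\min\{|\zeta|^2,|\zeta|^3\}$. Minimizing over $\zeta$ and using $\Phi(\sigma/2)\le2^{-3/2}\Phi(\sigma)$, we obtain
$$
W\ge\Phi(\sigma)-2\Phi(\sigma/2)\ge(1-2^{-1/2})\Phi(\sigma).
$$
Now $\Phi(\sigma)$ equals $\frac23|s|^3$ if $|s|\le1$ and $\frac12|s|^2+\frac16$ otherwise, which yields the lower bound in (iii). The upper bound follows from $\Phi(\sigma)\le\frac23|s|^3$, $|\sigma|\le|s|^2$ and $\Psi(\zeta)\le\frac13|\zeta|^3$.
\end{proof}

\begin{lemma}\label{sep}
Let $\mathcal Q$ be a nonempty convex set of quadratic forms on a Euclidean space, none of them negative definite. Then there are vectors $z_1,\dots,z_k$, not all zero, with $\sum_jQ(z_j)\ge0$ for all $Q\in\mathcal Q$.
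\end{lemma}
\begin{proof}
Separate $\mathcal Q$ from the open convex cone of negative definite forms. This gives a symmetric $Z\ge0$, $Z\neq0$, with $\tr(QZ)\ge0$ on $\mathcal Q$. Write $Z=\sum_jz_jz_j^T$.
\end{proof}

\begin{lemma}\label{real}
(i) If $|w|\le L|z|$, some linear map of norm at most $L$ sends $z$ to $w$.\\
(ii) If $\ip wz\le0$, there is a maximal monotone $\cF$, either linear or a multiple of $\Sign$, with $cw\in-\cF(cz)$ for all $c\in[0,1]$.
\end{lemma}
\begin{proof}
If $z=0$, take the zero map in (i) and $|w|\Sign$ in (ii). Otherwise take $wz^T/|z|^2$ in (i) and $(zw^T-wz^T)/|z|^2-\ip wz\,zz^T/|z|^4$ in (ii).
\end{proof}

\section{Well-posedness and convergence of the sliding mode observer}
We work with the following hypotheses on \eqref{sys}.

\medskip\noindent\textbf{Assumption 1:} $\cF$ is monotone and upper semicontinuous, and its values are nonempty, convex and compact.

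\medskip\noindent\textbf{Assumption 2:} $f_1$ is continuous, and Lipschitz in $x$ with constant $L_1>0$.

\medskip\noindent\textbf{Assumption 3:} There are $P=P^T\in\R^{n\times n}$ and $\tau\ge0$ such that, for all nonzero $e\in\ker F$,
\begin{gather}
2\ip{Pe}{Ae}+L_1(|Pe|^2+|e|^2)<0,\label{lmi}\\
\ip{Pe}e\ge0,\qquad B^TPe=\tau Ce,\qquad G^TPe=0.\label{cone}
\end{gather}

By a Schur complement, this is an LMI problem in $(P,\tau)$. By compactness we can fix $\lambda,\epsilon>0$ with
\begin{equation}\label{rate}
\ip{Pe}{Ae}+\tfrac{L_1}2(|Pe|^2+|e|^2)\le-\lambda\ip{Pe}e-\epsilon|e|^2\qquad(e\in\ker F).
\end{equation}
Let $\cN=\{e\in\ker F:\ip{Pe}e=0\}$. By the Cauchy--Schwarz inequality, $\cN$ is a subspace and $P\cN\perp\ker F$. Let the columns of $T_b$ be a basis of $\cN$, and let $\Pi$ be any left inverse of $T_b$. The subspace $\ker F\cap\ker\Pi$ complements $\cN$ in $\ker F$, so it has a basis $T_a$ with $T_a^TPT_a=I$. Both $I-T_aT_a^TP-T_b\Pi$ and $T_b^TP$ vanish on $\ker F$. Hence there are matrices $J,S$ with
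\begin{equation}\label{coord}
I=T_aT_a^TP+T_b\Pi+JF,\qquad T_b^TP=-SF .
\end{equation}
Blocks of dimension zero are omitted. In particular, the next assumption is void when $\cN=\{0\}$.

\medskip\noindent\textbf{Assumption 4:} Along the observed trajectory, $|\Pi(B\omega+Gd)|\le\rho$ a.e., with $\rho\ge0$ known.

\begin{remark}\label{compare}
(i) Conditions \eqref{old} imply Assumption 3 with $\tau=1$ and $\cN=\{0\}$. They give \eqref{rate} with $\epsilon=L_2L_3/2$ and $\lambda=\epsilon_0/(2\|P\|)$, which is the rate in \cite[Theorem 4]{AL}. The hypotheses of \cite[Theorem 5]{AL} also imply Assumption 3 with $\cN=\{0\}$.\\
(ii) In place of \eqref{match}, conditions \eqref{cone} only give $\ker F\cap\im G\subset\cN$.\\
(iii) A bound $\rho$ exists whenever $x$ and $d$ are bounded. If $\Pi B=0$ or $\cF$ has bounded range, boundedness of $d$ is enough.
\end{remark}

The observer has the state $(\tilde a,\tilde q,z)$ and produces the estimate $\tilde x$:
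\begin{equation}\label{obs}
\left\{\begin{array}{l}
\sigma=\kappa(\tilde q-Sy),\qquad s=\varphi(\sigma),\qquad \tilde x=T_a\tilde a+T_b(z-s)+Jy,\\[1.5mm]
\tilde v=A\tilde x+B\tilde\omega+f_1(\tilde x,u),\qquad\tilde\omega\in-\cF(C\tilde x),\\[1.5mm]
\dot{\tilde a}=T_a^TP\tilde v,\qquad\dot{\tilde q}=-T_b^TP\tilde v,\\[1.5mm]
\dot z=\Pi\big(A\tilde x+f_1(\tilde x,u)\big)-8\lambda s-\beta\xi,\qquad\xi\in\Sign(\sigma).
\end{array}\right.
\end{equation}
With $c_0=\|\Pi\|$ and $\ell=c_0(\|A\|+L_1)$, the gains are chosen so that
\begin{equation}\label{gains}
\beta=\rho+8\lambda,\qquad \kappa>\frac2\epsilon\Big(\frac{c_1^2}{16\lambda}+4c_0c_1+4\lambda c_0^2\Big),\quad\text{where } c_1=\ell+8c_0\beta .
\end{equation}
By \eqref{lmi}, $P$ maps $\cN$ injectively into $(\ker F)^\perp$. The order of \eqref{obs} is therefore $\dim\ker F+\dim\cN\le n$.

The pair $(\tilde q,z)$ is a variant of the super-twisting algorithm \cite{Levant}. Here the correction $s$ is placed inside $\tilde x$, hence inside the argument of $\cF$. This lets us use monotonicity where a differentiator would need regularity of $\dot y$.

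Define $e=\tilde x-x$, $e_a=\tilde a-T_a^TPx$, $\zeta=z-\Pi x$ and
$$
V=\tfrac12|e_a|^2+\kappa^{-1}W(\sigma,\zeta).
$$

\begin{lemma}\label{key}
Let Assumptions 1--4 and \eqref{gains} hold. In \eqref{obs}, allow any measurable $\xi$ with
\begin{equation}\label{xi}
|\xi|\le1,\qquad\ip\xi\sigma\ge|\sigma|-\delta(t),
\end{equation}
where $\delta(t)\ge0$. Then $Fe=0$ and, almost everywhere,
\begin{equation}\label{dV}
\dot V\le-2\lambda V-\frac\epsilon2|e|^2-\frac{2\lambda}\kappa|s|^2+\frac\beta\kappa\delta(t).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{coord}, $e=T_ae_a+T_b(\zeta-s)$. Thus
$$
e\in\ker F,\qquad\ip{Pe}e=|e_a|^2,\qquad|\zeta-s|=|\Pi e|\le c_0|e| .
$$
Put $v=\tilde v-\dot x$. Then $\dot e_a=T_a^TPv$ and $\dot\sigma=-\kappa T_b^TPv$. The function $W$ is $C^1$, with $\nabla_\sigma W=s-\zeta$. So $V$ is locally absolutely continuous and
\begin{equation}\label{split}
\dot V=\ip{Pe}v+\kappa^{-1}\Gamma,\qquad\Gamma:=\ip{2\psi(\zeta)-\sigma}{\dot\zeta}.
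\end{equation}
We have $v=Ae+B(\tilde\omega-\omega)+f_1(\tilde x,u)-f_1(x,u)-Gd$. By \eqref{cone} and monotonicity,
$$
\ip{Pe}{B(\tilde\omega-\omega)-Gd}=\tau\ip{Ce}{\tilde\omega-\omega}\le0 .
$$
Assumption 2 and \eqref{rate} then give
\begin{equation}\label{slow}
\ip{Pe}v\le-\lambda|e_a|^2-\epsilon|e|^2 .
\end{equation}

Next, $\dot\zeta=-8\lambda s-\beta\xi+\chi$, where $|\chi|\le\rho+\ell|e|$ by Assumptions 2 and 4. Note that $\ip\sigma s=|\sigma||s|$, $|\sigma|\le|s|$ and $|\sigma|(1+|s|)\ge|s|^2$. Since $\beta-\rho=8\lambda$,
$$
\ip\sigma{\dot\zeta}\le-8\lambda|\sigma|(1+|s|)+\ell|\sigma||e|+\beta\delta\le-8\lambda|s|^2+\ell|s||e|+\beta\delta .
$$
Moreover $|\dot\zeta|\le(\beta+\rho)+(8\lambda|s|+\ell|e|)$. Apply Lemma \ref{lemW}(i), bounding the minimum by $|s|+c_0|e|$ for the first summand and by $1$ for the second:
\begin{align*}
2\ip{\psi(\zeta)-\sigma}{\dot\zeta}&\le4c_0|e|\big[(\beta+\rho)(|s|+c_0|e|)+8\lambda|s|+\ell|e|\big]\\
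&\le8c_0\beta|s||e|+4c_0c_1|e|^2 .
\end{align*}
Adding the last two estimates, we find
$$
\Gamma\le-8\lambda|s|^2+c_1|s||e|+4c_0c_1|e|^2+\beta\delta\le-4\lambda|s|^2+\Big(\frac{c_1^2}{16\lambda}+4c_0c_1\Big)|e|^2+\beta\delta .
$$
Lemma \ref{lemW}(ii) gives $2\lambda W\le2\lambda|s|^2+4\lambda c_0^2|e|^2$. With \eqref{gains}, this yields
$$
\Gamma\le-2\lambda W-2\lambda|s|^2+\tfrac12\kappa\epsilon|e|^2+\beta\delta .
$$
Inserting this and \eqref{slow} into \eqref{split} proves \eqref{dV}.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions 1--4 and \eqref{gains} hold. For every initial state, \eqref{obs} has a solution, and every solution extends to $[0,\infty)$. Each solution satisfies $F\tilde x=y$ and
$$
|e(t)|\le c\big(V(0)^{1/2}+V(0)^{1/3}\big)\exp(-2\lambda t/3),\qquad\int_0^\infty\exp(2\lambda t)|e(t)|^2dt\le\frac{2V(0)}\epsilon ,
$$
where $c$ depends only on the design parameters. In addition:\\
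(i) if $\cN=\{0\}$, then $|e(t)|\le c|e(0)|\exp(-\lambda t)$, with no bound required on $\theta$ or $f_2$;\\
(ii) if $\cN=\ker F$, then $\tilde x=x$ after a finite time.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{obs} is measurable in $t$, upper semicontinuous in $(\tilde a,\tilde q,z)$ and bounded on bounded sets, with nonempty convex compact values. Hence local solutions exist and can be continued while they remain bounded \cite{Deimling}. Lemma \ref{key} applies with $\delta=0$. By Lemma \ref{lemW}(iii), $(e_a,\sigma,\zeta)$ is bounded, so solutions are global.

Multiplying \eqref{dV} by $\exp(2\lambda t)$ and integrating gives the integral bound and $V(t)\le V(0)\exp(-2\lambda t)$. Lemma \ref{lemW}(iii) and $e=T_ae_a+T_b(\zeta-s)$ give $|e|\le c(V^{1/2}+V^{1/3})$, and the pointwise bound follows.

In case (i), $V=\frac12\ip{Pe}e$ and $P$ is positive definite on $\ker F$. In case (ii), $V=W/\kappa\le3(|s|+c_0|e|)^3/\kappa$. Then \eqref{dV} gives $\dot V\le-c'V^{2/3}$ for some $c'>0$, so $V(t)=0$ for $t\ge3V(0)^{1/3}/c'$.
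\end{proof}

\begin{remark}
(i) When $\cN=\{0\}$, \eqref{obs} is essentially the reduced-order observer of \cite[Section 4]{AL}. The new case is $\cN\ne\{0\}$. Matrix inequalities restricted to a subspace also appear in observers for differential-algebraic systems \cite{BL}.\\
(ii) The continuous function $\Sign_\delta$, introduced and tested numerically in \cite{AL}, satisfies \eqref{xi}. By \eqref{dV}, using it in place of $\Sign$ preserves exponential convergence if $\delta(t)$ decays exponentially.\\
(iii) Suppose that $\cF$ has bounded range and that $y$ is measured with an error of norm at most $\eta\le1$. Keep the symbols $\sigma,s,e$ for the values computed from the exact output. Since $|\varphi(\sigma)-\varphi(\sigma')|\le c(|\sigma-\sigma'|^{1/2}+|\sigma-\sigma'|)$, the noise changes $s$ and $\tilde x$ by $O(\sqrt\eta)$, and \eqref{xi} holds with $\delta=2\kappa\|S\|\eta$. So \eqref{dV} acquires an extra term $O(\sqrt\eta)(1+|e|+|s|)$. Hence $\dot V\le-2\lambda V+O(\sqrt\eta)$, and the asymptotic error is $O(\eta^{1/6})$.
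\end{remark}

\section{Sharpness of the assumptions}
Fix $A,B,C,F,G$. Let $L^*$ be the supremum of the $L_1>0$ for which Assumption 3 holds, with $L^*=0$ if there are none. A \emph{network} of $k$ copies is a system
\begin{equation}\label{net}
\dot x=Ax-x\Lambda+B\omega+f_1(x,u)+Gd,\qquad\omega\in-\cF(Cx),\qquad y=Fx,
\end{equation}
with $x\in\R^{n\times k}$ and a coupling matrix $\Lambda\in\R^{k\times k}$ such that $\Lambda+\Lambda^T\ge0$. The maps $\cF$ and $f_1$ act on matrices and satisfy Assumptions 1 and 2, so they may also couple the columns. Diffusive coupling over an undirected graph is an example. The plant itself corresponds to $k=1$, $\Lambda=0$.

The duality arguments here and in Section 5 are in the spirit of Rantzer's proof of the KYP lemma \cite{Rantzer}. That passing to copies can make a convex condition exact is known from robust control \cite{BFT}.

\begin{theorem}\label{sharp}
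(i) If $0<L_1<L^*$, every network satisfies Assumption 3. It therefore has an exponential observer for its trajectories with a given bound on $B\omega+Gd$.\\
(ii) If $L_1>L^*$, there are a network of $\dim\ker F$ copies and matrices $X\ne0$, $\Omega$, $D$ such that $(x,\omega,d)=c(X,\Omega,D)$ is an equilibrium with $y=0$ for every $c\in[0,1]$. No estimator converges for this network, however small the positive bounds on $\omega$ and $d$.
\end{theorem}
\begin{proof}
(i) Assumption 3 persists when $L_1$ decreases, so it holds for the plant. For the network, use the operator $e\mapsto Pe$ on $\R^{n\times k}$ and sum \eqref{lmi}, \eqref{cone} over the columns. If $Fe=0$, then $e^TPe\ge0$, so the coupling contributes $-2\tr(e^TPe\Lambda)\le0$.

(ii) Fix $L\in(L^*,L_1)$ and let $\mathcal C$ be the convex cone of pairs $(P,\tau)$, with $P=P^T$ and $\tau\ge0$, that satisfy \eqref{cone}. On $\ker F\times\R^n$, consider the forms
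$$
2\ip{Pe}{Ae+w}+\alpha(L^2|e|^2-|w|^2),\qquad(P,\tau)\in\mathcal C,\quad\alpha\ge0 .
$$
If one were negative definite, then $\alpha>0$ and we could rescale to $\alpha=1/L$. Taking $w=LPe$ would give Assumption 3 with the constant $L>L^*$. So Lemma \ref{sep} applies, and provides matrices $(X,Y)\ne0$ with
\begin{equation}\label{dual}
FX=0,\qquad\ip{PX}{AX+Y}\ge0\quad\text{for all }(P,\tau)\in\mathcal C,
\end{equation}
and $|Y|\le L|X|$. In particular $X\ne0$ and $|Y|<L_1|X|$.

Let the columns of $T$ be a basis of $\ker F$. Append $\eta T$ to $X$ and $-\eta AT$ to $Y$. For small $\eta>0$ this preserves \eqref{dual} and $|Y|<L_1|X|$. Next multiply $X$ and $Y$ on the right by a matrix $U$ whose columns are an orthonormal basis of $\im X^T$. Since $XUU^T=X$, both properties are again preserved. The columns of $X$ are now a basis of $\ker F$.

We claim that $AX+Y$ lies in the closure of the convex cone
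$$
\mathcal K=\{X\Lambda-B\Omega-GD:\ \Lambda+\Lambda^T\ge0,\ \ip\Omega{CX}\le0,\ D\text{ arbitrary}\}.
$$
Otherwise there is a matrix $M$ with $\ip M{AX+Y}<0$ and $\ip M\cdot\ge0$ on $\mathcal K$. Varying $\Lambda$, $\Omega$ and $D$ separately shows that $X^TM$ is symmetric positive semidefinite, $B^TM=\tau CX$ for some $\tau\ge0$, and $G^TM=0$. With $X^+=(X^TX)^{-1}X^T$, the symmetric matrix
$$
P=MX^++(MX^+)^T-(X^+)^TX^TMX^+
$$
satisfies $PX=M$. Then $(P,\tau)\in\mathcal C$, which contradicts \eqref{dual}.

After a small change of $Y$ we thus have $AX+Y=X\Lambda-B\Omega-GD\in\mathcal K$, and still $|Y|\le L_1|X|$. Lemma \ref{real} provides a linear $f_1$ of norm at most $L_1$ with $f_1(X)=Y$, and an operator with $c\Omega\in-\cF(cCX)$ for $c\in[0,1]$. This is the required network.
\end{proof}

For a single plant with $B=0$, we can say exactly what replaces \eqref{match} when $L_1$ is small. An estimator is \emph{causal} if $\tilde x(t)$ depends only on the input and output on $[0,t]$.

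\begin{theorem}\label{single}
Let $B=0$. The following are equivalent.\\
(i) $L^*>0$.\\
(ii) For some $L_1>0$, each plant with $f_1(x,u)=\Delta x$, $\|\Delta\|\le L_1$, has a causal estimator whose error tends to zero uniformly over $|x(0)|\le1$ and continuous $d$ with $|d|\le1$.\\
(iii) No nonzero complex vector $e$ satisfies $Fe=0$ and $(\nu I-A)e\in\im G$ with $\re\nu\ge0$, and no nonzero $e\in\ker F\cap\im G$ satisfies $Ae\in\ker F+\im G$.
\end{theorem}

The first condition in (iii) is strong detectability \cite{Hautus}. For scalar $y$ and $d$, the second says that the relative degree is at most two, whereas \eqref{match} says that it is one.

\begin{proof}
(i)$\Rightarrow$(ii). Apply Theorem \ref{main}. As the estimate at time $t$, take the value given by any solution of \eqref{obs} on $[0,t]$ that starts from zero.

(ii)$\Rightarrow$(iii). If (iii) fails, we claim that some $\|\Delta\|\le L_1$ admits a solution of
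$$
\nu e=(A+\Delta)e+Gd_0,\qquad Fe=0,\qquad e\ne0,\qquad\re\nu\ge0 .
$$
If the first condition fails, take $\Delta=0$. If the second fails, let $0\ne e_0\in\ker F\cap\im G$ and $e_1\in\ker F$ satisfy $Ae_0-e_1\in\im G$. Then take $e=e_0+e_1/\nu$ and $\Delta=-Ae_1e^T/(\nu|e|^2)$, with $\nu$ real and large.

Rescale so that $|e|,|d_0|\le1$ and $\re e\ne0$. For each $T>0$, the pair $(x,d)=\re\big(\exp(\nu(t-T))(e,d_0)\big)$ is admissible and has zero output on $[0,T]$. Continue it with $d$ constant. At time $T$, a causal estimator errs by at least $|\re e|/2$ on this trajectory or on the zero trajectory. This contradicts (ii).

(iii)$\Rightarrow$(i). Choose $N$ with $\ker N=\ker F+\im G$, and let $\bar F$ consist of the rows of $F$ and $NA$. By (iii), $(A,G,\bar F)$ is strongly detectable and $\rank\bar FG=\rank G$. By \cite{CT}, these two properties give $\bar P=\bar P^T>0$, $\bar L$ and $H$ with
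$$
\bar P(A-\bar L\bar F)+(A-\bar L\bar F)^T\bar P<0,\qquad G^T\bar P=H\bar F .
$$
The matrix $P_0=\bar P-\bar PG(G^T\bar PG)^{-1}G^T\bar P\ge0$ satisfies $P_0G=0$ and agrees with $\bar P$ on $\ker\bar F$. Put $P=P_0-c(N^TNA+A^TN^TN)$. For $e\in\ker F$ we have $Pe=P_0e-cN^TNAe$, so \eqref{cone} holds with $\tau=0$, and
$$
\ip{Pe}{Ae}=\ip{P_0e}{Ae}-c|NAe|^2 .
$$
The first term is negative when $NAe=0$ and $e\neq0$. By compactness, the whole expression is negative definite on $\ker F$ for large $c$. Then \eqref{lmi} holds for small $L_1$.
\end{proof}

\section{A continuous observer for arbitrary relative degree}
By Theorem \ref{single}, higher relative degrees require information on where the nonlinearities act. We therefore consider
\begin{equation}\label{str}
\left\{\begin{array}{l}
\dot x=Ax-x\Lambda+g(u)+\sum_{i=1}^NB_i\omega_i+Gd,\qquad y=Fx,\\[1.5mm]
\omega_i\in-\cF_i(C_ix)\ \ (i\in\cI),\qquad\omega_i=\phi_i(C_ix,u)\ \ (i\notin\cI).
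\end{array}\right.
\end{equation}
The matrices $A,B_i,C_i,F,G$ and the set $\cI\subset\{1,\dots,N\}$ are fixed. A \emph{network} is now any system \eqref{str} in which $x\in\R^{n\times k}$, $\Lambda+\Lambda^T\ge0$, the $\cF_i$ are maximal monotone, $g$ and $\phi_i$ are continuous, and each $\phi_i$ is $1$-Lipschitz in its first argument. Normal cones are allowed. System \eqref{sys} is the case $k=1$, $\Lambda=0$, $\cI=\{1\}$, $(B_1,C_1)=(B,C)$, $(B_2,C_2)=(I,L_1I)$.

Increments $(e,w_i)$ of $(x,\omega_i)$ satisfy $q_i(e,w_i)\ge0$, where
$$
q_i(e,w)=-\ip w{C_ie}\ \ (i\in\cI),\qquad q_i(e,w)=|C_ie|^2-|w|^2\ \ (i\notin\cI).
$$
We use the observer
\begin{equation}\label{cobs}
\left\{\begin{array}{l}
\dot{\tilde x}=A\tilde x-\tilde x\Lambda+g(u)+\sum_iB_i\tilde\omega_i-L(t)(F\tilde x-y),\\[1.5mm]
\tilde\omega_i=-\cF_i^{\mu_i(t)}(C_i\tilde x)\ \ (i\in\cI),\qquad\tilde\omega_i=\phi_i(C_i\tilde x,u)\ \ (i\notin\cI),
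\end{array}\right.
\end{equation}
with continuous $L(\cdot)$ and $\mu_i(\cdot)>0$. It contains no switching term. Its right-hand side is globally Lipschitz in $\tilde x$, locally uniformly in $t$, so it has a unique global solution for each initial state.

\begin{theorem}\label{general}
The following statements are equivalent.

\smallskip\noindent(i) There is $\alpha>0$ such that each network has an estimator $(u,y)\mapsto\tilde x$, causal or not, with $|\tilde x(t)-x(t)|=O(\exp(-\alpha t))$ whenever $x$, $d$ and the $\omega_i$ are bounded.

\smallskip\noindent(ii) There is $\lambda>0$ such that, for matrices with any number of columns, the relations
\begin{equation}\label{test}
\begin{gathered}
X\Lambda=(A+\lambda I)X+\sum\nolimits_iB_i\Omega_i+GD,\qquad FX=0,\\
\Lambda+\Lambda^T\ge0,\qquad q_i(X,\Omega_i)\ge0\quad(1\le i\le N)
\end{gathered}
\end{equation}
imply $X=0$.

\smallskip\noindent(iii) There is $\lambda>0$ such that, for each $\delta>0$, some $P=P^T\ge I$, $\tau_i\ge1$ and $\kappa\ge0$ satisfy, for all vectors $e,w_i,d$,
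\begin{equation}\label{almost}
2\Big\langle Pe,(A+\lambda I)e+\sum_iB_iw_i+Gd\Big\rangle+\sum_i\tau_iq_i(e,w_i)\le\kappa|Fe|^2+\delta\Big(|d|^2+\sum_i|w_i|^2\Big).
\end{equation}

\noindent(iv) There are $\alpha,c>0$ and continuous $L(\cdot)$, $\mu_i(\cdot)>0$, depending only on the fixed data, such that for every network and every trajectory the error $e=\tilde x-x$ of \eqref{cobs} satisfies
\begin{equation}\label{est}
|e(t)|^2\le c\exp(-2\alpha t)\Big(|e(0)|^2+\int_0^tb(r)\,dr\Big),\qquad b:=|d|^2+\sum_{i\in\cI}|\omega_i|^2 .
\end{equation}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Put $\lambda=\alpha/2$ and let \eqref{test} hold. Form the network with this $\Lambda$, with $g=0$, and with the nonlinearities that Lemma \ref{real} associates with the pairs $(C_iX,\Omega_i)$. Both $0$ and $\exp(-\lambda t)(X,\Omega_i,D)$ are bounded trajectories with zero output. They receive the same estimate. Hence $\exp(-\lambda t)|X|=O(\exp(-2\lambda t))$, and $X=0$.

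(ii)$\Rightarrow$(iii). Keep $\lambda$, and suppose that \eqref{almost} is infeasible for some $\delta>0$. Apply Lemma \ref{sep} to the differences of its two sides. We obtain matrices $(X,\Omega_i,D)\ne0$ such that
$$
\tr(P\Sigma)+\sum_i\tau_iq_i(X,\Omega_i)\ge\kappa|FX|^2+\delta\Big(|D|^2+\sum_i|\Omega_i|^2\Big)
$$
for all $P\ge I$, $\tau_i\ge1$, $\kappa\ge0$. Here $\Sigma=MX^T+XM^T$ and $M=(A+\lambda I)X+\sum_iB_i\Omega_i+GD$. If $X=0$, the left side is nonpositive, so $D$ and all $\Omega_i$ vanish too. Thus $X\ne0$. Letting the parameters grow separately gives
\begin{equation}\label{gram}
\Sigma\ge0,\qquad q_i(X,\Omega_i)\ge0,\qquad|FX|^2=0 .
\end{equation}
Multiply $X,\Omega_i,D$ on the right by a matrix $U$ whose columns are an orthonormal basis of $\im X^T$. Since $XUU^T=X$, this leaves $\Sigma$ unchanged and does not decrease any $q_i$. So we may assume that $X$ has full column rank.

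If $X^Th=0$, then $h^T\Sigma h=0$. Hence $0=\Sigma h=XM^Th$, and $M^Th=0$. It follows that $M=X\Lambda$ for some $\Lambda$. Finally, $\Sigma=X(\Lambda+\Lambda^T)X^T\ge0$ gives $\Lambda+\Lambda^T\ge0$. We have solved \eqref{test} with $X\neq0$, a contradiction.

(iii)$\Rightarrow$(iv). We first construct a path of solutions of \eqref{almost} along which $\delta$ decays exponentially while $P$ grows slowly. Let $h(\delta)$ be the infimum of $\tr P+\kappa+\sum_i\tau_i$ over the solutions for a given $\delta$. The function $h$ is finite and nonincreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity \cite[Section 2.6]{BCR}. Therefore $h(\delta)<c_2\delta^{-\nu}$ on $(0,1]$, for some $c_2>0$ and $\nu\ge1$.

Set $\alpha=\lambda/(4\nu)$ and $\delta_j=\exp(-2\alpha j)$ for $j=0,1,\dots$. Choose solutions $\Xi_j=(P_j,(\tau_{ij})_i,\kappa_j,\delta_j)$ with $\tr P_j+\kappa_j+\sum_i\tau_{ij}\le c_2\exp(\lambda j/2)$, and define
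$$
\big(P(t),(\tau_i(t))_i,\kappa(t),\delta(t)\big)=\lambda\int_t^\infty\exp(\lambda(t-r))\,\Xi_{\lceil r\rceil}\,dr .
$$
The integral converges, is locally Lipschitz in $t$, and is an average of the $\Xi_j$. Since \eqref{almost} is linear in $(P,\tau_i,\kappa,\delta)$, it holds for each $t$, with $P(t)\ge I$ and $\tau_i(t)\ge1$. Moreover,
\begin{equation}\label{path}
0<\delta(t)\le\exp(-2\alpha t),\qquad\dot P(t)=\lambda\big(P(t)-P_{\lceil t\rceil}\big)\le\lambda P(t)\quad\text{a.e.}
\end{equation}
In \eqref{cobs} we take
$$
L(t)=\kappa(t)P(t)^{-1}F^T,\qquad\mu_i(t)=2\delta(t)/\tau_i(t).
$$

Let $w_i=\tilde\omega_i-\omega_i$ and $V=\ip{P(t)e}e$. The coupling contributes $-2\tr(e^TPe\Lambda)\le0$ to $\dot V$. Summing \eqref{almost} over the columns of $(e,w_i,-d)$ and using \eqref{path}, we get
$$
\dot V\le-\lambda V+\delta|d|^2+\sum_i\big(\delta|w_i|^2-\tau_iq_i(e,w_i)\big).
$$
For $i\notin\cI$ we have $q_i\ge0$, so the $i$-th summand is at most $\delta\|C_i\|^2V$. For $i\in\cI$, \eqref{yos} gives $\tilde\omega_i\in-\cF_i(C_i\tilde x+\mu_i\tilde\omega_i)$. Monotonicity then yields
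$$
q_i(e,w_i)\ge\mu_i\ip{w_i}{w_i+\omega_i}\ge\tfrac12\mu_i\big(|w_i|^2-|\omega_i|^2\big).
$$
By the choice of $\mu_i$, this summand is at most $\delta|\omega_i|^2$. With $c_3=\sum_{i\notin\cI}\|C_i\|^2$, we conclude that
$$
\dot V\le-(\lambda-c_3\delta)V+\delta b .
$$
Since $\int_0^\infty\delta\le1/(2\alpha)$ and $2\alpha\le\lambda$, Gronwall's inequality gives
$$
V(t)\le\exp\Big(\frac{c_3}{2\alpha}\Big)\exp(-2\alpha t)\Big(V(0)+\int_0^tb(r)\,dr\Big).
$$
As $V\ge|e|^2$, this proves \eqref{est}.

(iv)$\Rightarrow$(i). If $b$ is bounded, \eqref{est} gives $|e(t)|=O(\exp(-\alpha t/2))$.
\end{proof}

\begin{remark}
(i) For fixed $\lambda$, test (ii) is a single semidefinite feasibility problem. Indeed, it fails exactly when \eqref{gram} has a solution with $|X|^2=1$. These are linear (matrix) constraints on $ZZ^T\ge0$, where $Z$ stacks $X$, the $\Omega_i$ and $D$.\\
(ii) For \eqref{sys}, Assumption 3 implies the test: pairing \eqref{test} with $PX$ and using \eqref{cone}, \eqref{rate} gives $0\le-\epsilon|X|^2$. So \eqref{est} holds under Assumptions 2 and 3 for every maximal monotone $\cF$, without knowledge of $\rho$.\\
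(iii) Inequality \eqref{almost} is a form of almost disturbance decoupling \cite{Willems}, and growing gains were used for differentiation in \cite{Chitour}. Such gains amplify noise and should be frozen when noise is present. Take constant gains from a solution of \eqref{almost} with $c_3\delta\le\lambda$, and an output error of norm at most $\eta$. The same computation gives $\limsup_{t\to\infty}|e|^2\le(\delta\sup b+\kappa\eta^2)/\lambda$.
\end{remark}

\section{Examples}
\begin{example}
We take the data of \cite[Example 3]{AL}:
$$
A=\begin{pmatrix}-1.1&5&0\\9&-1&0\\0&0&-1.1\end{pmatrix},\quad B=\begin{pmatrix}2\\-3\\4\end{pmatrix},\quad f_1=\begin{pmatrix}3u+0.8\sin x_2\\2u+0.9\cos x_1\\-u+0.8\sin x_3\end{pmatrix},
$$
with $C=(5\ \ {-3}\ \ 4)$, $F=(1\ \ 0\ \ 0)$, $\cF(z)=2z+5\Sign(z)$, $L_1=0.9$ and $|\theta|\le3$. We move the uncertainty from the measured equation to an unmeasured one, by setting $f_2=(0\ \ 3\sin x_2\ \ 0)^T$. Now $FG=0$, so none of the convergence theorems of \cite{AL} applies. The uncertainty need not decay, and $\dot y$ contains the discontinuous term $2\omega$.

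Choose $\tau=1$ and
$$
P=\begin{pmatrix}0&-3/2&0\\-3/2&0&0\\0&0&1\end{pmatrix}.
$$
For $e=(0,e_2,e_3)^T$ we have $\ip{Pe}e=e_3^2$, $B^TPe=-3e_2+4e_3=Ce$ and $G^TPe=0$. The left side of \eqref{lmi} is
$$
(3.25L_1-15)e_2^2+(2L_1-2.2)e_3^2 .
$$
Thus Assumption 3 holds for every $L_1<1.1$. Take $T_a=(0\ 0\ 1)^T$, $T_b=(0\ 1\ 0)^T$ and $\Pi=(\frac32\ \ 1\ \ 0)$. Then $\Pi B=0$, so Assumption 4 holds with $\rho=9$ along every trajectory, bounded or not. By Theorem \ref{main}, the estimate
$$
\tilde x=\big(y,\ z-\varphi(\sigma)-\tfrac32y,\ \tilde a\big)^T,\qquad\sigma=\kappa\big(\tilde q-\tfrac32y\big),
$$
converges exponentially to $x$. Here the threshold $L^*=1.1$ is exact already for a single plant: with $f_1=(0\ \ 0\ \ 1.1x_3)^T$, $\cF=0$ and $\theta=0$, every point $(0,0,c)^T$ is an equilibrium with zero output.
\end{example}

\begin{example}
Let $n\ge3$, let $\cF$ be any maximal monotone operator on $\R$, and let the $h_j$ be continuous and Lipschitz in $x$ with arbitrary constants. Consider
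$$
\left\{\begin{array}{l}
\dot x_1=x_2-\omega,\qquad\dot x_2=-x_2+x_3,\qquad\omega\in-\cF(x_3),\qquad y=x_1,\\[1mm]
\dot x_j=x_{j+1}+h_j(x_1,\dots,x_j,u)\quad(3\le j<n),\qquad\dot x_n=d .
\end{array}\right.
$$
The linear part has relative degree $n$, and the set-valued term destroys the triangular structure. We check \eqref{test} with $0<\lambda<1$, writing $X_j$ for the rows of $X$ and $\Omega$ for the row associated with $\omega$. Since $X_1=0$, the first two equations give $\Omega=X_2$ and $X_3=X_2\Lambda+(1-\lambda)X_2$. Hence
$$
0\ge\ip\Omega{X_3}\ge(1-\lambda)|X_2|^2,
$$
so $X_2=X_3=0$. If $X_1=\dots=X_j=0$ with $3\le j<n$, the increment associated with $h_j$ vanishes, and the $j$-th equation gives $X_{j+1}=0$. Thus $X=0$. By Theorem \ref{general}, the observer \eqref{cobs} converges exponentially whenever $d$ and $\omega$ are bounded.
\end{example}

\section{Conclusion and perspectives}
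Exact exponential estimation of set-valued Lur'e systems does not require the matching condition. Allowing the Lyapunov matrix to degenerate on $\ker F$ leads to a time-invariant sliding mode observer, given a bound on the unknown signals in the degenerate directions. With growing gains, a continuous observer works under the test \eqref{test}, which cannot be weakened if all networks are to be covered. Two questions remain open. One is to find an exact condition for a single plant with a set-valued term. The other is whether the test always yields a time-invariant observer that is robust to noise and has an explicit rate.

\end{document}
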